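\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\gain}{\mathtt{gain}}
\newcommand{\VOS}{\mathrm{VOS}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\fsh}{\widetilde{f}}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Value of Secrecy in Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
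Strategic classification usually treats the classifier as public, on the grounds that users would learn it from its decisions anyway. We determine how much a firm can gain by resisting this. The firm may hide, randomize, replace and partly disclose its classifier, while rational users learn from a public record of $m$ decisions. For every cost function, population and prior over the ground truth, the most that a policy can gain over publishing the users' own estimate is, up to universal constants, $m^{-1/2}\sum_{j\le m}\epsilon_{j-1}/\sqrt{j}$. Here $\epsilon_k$ is the optimal error of ordinary, non-strategic learning from $k$ noisy examples. An explicit opaque policy attains this gain. For a class of VC dimension $d\ge2$, it follows that the worst-case advantage of the best opaque policy over the best published randomized classifier is $\Theta(\min\{1,\sqrt{d/m}\})$. So secrecy loses its value exactly for the PAC learnable classes. For these classes, even a firm that must limit what it reveals does almost as well as possible by publishing a single classifier. We also give upper bounds for users with no prior and for users with private information.
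\end{abstract}

\section{Introduction}

People who are judged by a classifier adapt to it. The framework of \emph{strategic classification} \citep{BS11,HMPW16} models this as a game between a firm, which chooses a decision rule, and users, who can modify their features at a cost. Take a bank that screens loan applicants. Once applicants know which profiles are approved, those who can afford to imitate such a profile will do so, and the bank has to choose its rule with this in mind.

The bank's first instinct is to keep the rule secret. \citet{HMPW16} set this option aside because every decision leaks something about the rule, and most of the literature has followed them. \citet{GNETR21} examined the issue by letting users estimate a hidden classifier from samples. They showed that a firm which hides a strategy-robust classifier, and ignores the users' estimation errors, can pay a large \emph{price of opacity}. They left open which policy is optimal for a firm that wants both robustness and some degree of opacity.

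A firm that takes secrecy seriously has many options. It can anticipate what users will infer, change its rule every day, mix noise into its decisions, or release selected facts. Later work found that some of these measures help and that others hurt. To make a policy recommendation, one needs to compare transparency with all of them at once. How much is a secret worth to a firm that uses it optimally? And what should a firm do if it cannot reveal everything it knows?

{\bf Our Results.}
We study a game in which the features that users submit, and the decisions they receive, enter a public record (Sec.~\ref{sec:prelims}). The firm's policy is unrestricted, and so is the cost function. We compare each policy with its \emph{shadow}, the classifier that users believe they are facing.

Our main result (Thm.~\ref{thm:main}) is that, against rational users, the largest gain of a policy over its published shadow is within universal constant factors of
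\[
L_m=\frac1{\sqrt m}\sum_{j=1}^m\frac{\epsilon_{j-1}}{\sqrt j},
\]
where $(\epsilon_k)$ is the learning curve of the ground truth under label noise. This holds for every instance and every $m$, with no logarithmic loss. In particular the \emph{value of secrecy}, which compares the best opaque policy with the best transparent one, is always $O(L_m)$. It is $\Theta(L_m)$ when the labels are balanced and gaming is cheap. The policy that attains this order draws a decoy hypothesis, decides correctly where the decoy is wrong, and tosses a coin elsewhere.

Two consequences answer the questions above. First, the worst-case value of secrecy for a class of VC dimension $d\geq 2$ is $\Theta(\min\{1,\sqrt{d/m}\})$ (Cor.~\ref{cor:vc}). The relevant dimension is that of the ground truth, however complicated the firm's classifiers are. Second, consider any secrecy requirement that is preserved by post-processing, such as an information budget or differential privacy. Among the policies that meet it, one that publishes a single classifier is within $O(L_m)$ of optimal (Cor.~\ref{cor:budget}). That classifier may be randomized. For manipulation graphs and for score-based separable costs it can be deterministic (Prop.~\ref{prop:det}).

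In Sec.~\ref{sec:other} we relax the assumptions on the users. The $O(\sqrt{d/m})$ bound can be enforced by users who have no prior and do not know the firm's policy. A bound of order $m^{-1/2}$ also holds, in terms of approximate best responses, when users know their own labels and the population distribution is part of the secret.

{\bf More Related Work.}
\citet{CSSVZ24} show that partial disclosure can beat full disclosure when users hold a given prior over classifiers, and \citet{HR26} study disclosure to ambiguity-averse users. In these models users do not learn from the resulting decisions. \citet{BPWZ22} consider groups that estimate a scoring rule from their peers. \citet{SXY25} prove that hiding the classifier increases online mistake bounds when users respond to an average of past classifiers. \citet{BG20} and \citet{GG25} show that published randomized classifiers can beat deterministic ones, which is why our benchmark includes them. The latter also observe experimentally that the advantage of a hidden classifier fades as decisions accumulate.

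Closest to our conclusion is the work of \citet{DS25} on repeatedly used mechanisms with finitely many states. They show that an infinitely patient agent restricts the designer to disclosing information and then using a state-independent rule, and that full transparency is optimal under private values. The qualitative long-run principle is thus theirs, and in zero-sum games it goes back to \citet{AM95}; see also \citet{HPY23} on calibrated followers. Rates are known for zero-sum games. \citet{MZ76} found the exact $m^{-1/2}$ asymptotics of a two-state game, \citet{N12} proved a bound of order $\sqrt{\text{entropy}/m}$ that is tight in the worst case, and \citet{S12} treated heavy-tailed priors. Entropy does not register that two hypotheses may agree on most users, and it is unbounded already for thresholds. Our contribution is a two-sided law for every prior and horizon, a policy that attains it, and the resulting characterization by VC dimension.

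Our upper bound uses information-theoretic chaining \citep{XR17,AAV18}. The sum $L_m$ is a finite-horizon relative of the integrated estimation error through which \citet{Z26}, building on \citet{L25}, proved Talagrand's majorizing measure theorem; see \citet{LZ26} for Bernoulli processes. Those results concern the correlation of a signal with an entire noise vector. A firm has to create such correlation one binary decision at a time, without knowing who will apply next. Our lower bound constructs a policy that does so.

\section{Preliminaries and Our Learning Setup}\label{sec:prelims}

{\bf Classification.}
Users are drawn from a distribution $D$ on a feature space $\X$. We take $\X$ to be finite; our bounds have no explicit dependence on its size. Labels are given by a ground truth $h:\X\to\{\pm1\}$, drawn from a prior $\pi$. We write $\langle g,g'\rangle=\E_{x\sim D}[g(x)g'(x)]$ and $\|g\|^2=\langle g,g\rangle$. The prior is \emph{balanced} if $\langle h,1\rangle=0$ for all $h$ in its support. Mutual information is denoted by $I(\cdot\,;\cdot)$ and is measured in nats.

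{\bf Strategic Classification.}
As in \citet{HMPW16}, the firm is called \emph{Jury} and the user population is called \emph{Contestant}. A \emph{classifier} is a map $p:\X\to[-1,1]$ that accepts $z$ with probability $(1+p(z))/2$. It is \emph{deterministic} if its values are $\pm1$. A cost function is any $c:\X\times\X\to[0,\infty]$ with $c(x,x)=0$. A user $x$ who believes that the classifier is $p$ reports
\[
\Delta_p(x)=\argmax_{z\in\X}\,\{p(z)-c(x,z)\}.
\]
Ties go to the larger $p(z)$, then to $z=x$, and are then resolved by a fixed order. The error of a published classifier, and the best such error, are
\[
\err_h(p)=\tfrac12\bigl(1-\langle h,p\circ\Delta_p\rangle\bigr),\qquad \opt(h)=\inf_p\err_h(p).
\]

{\bf Strategic Classification with a Public Record.}
The triple $(c,D,\pi)$ is public. Jury holds private information $\theta$ that is jointly distributed with $h$, for example a training set or $h$ itself. Each round $t=1,\dots,m$ has three steps.
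\begin{enumerate}
\item Using $\theta$, the record so far and private coins, Jury secretly picks $f_t:\X\to\{\pm1\}$. He may also add any message to the record.
\item Using the record and possibly her own coins, Contestant forms an estimate $\fhat_t:\X\to[-1,1]$, which is added to the record. We denote the record at this point by $R_t$.
\item A user $x_t\sim D$, independent of everything so far, reports $z_t=\Delta_{\fhat_t}(x_t)$ and receives the decision $a_t=f_t(z_t)$. The \emph{outcome} $(z_t,a_t)$ is added to the record.
\end{enumerate}
The final record is $R$. Outcomes include neither the true features nor the true label. A round may also represent many users, of whom one random user is recorded, so $m$ counts leaked decisions. A \emph{policy} is a rule for step 1, and its error is
\[
\err=\frac1m\sum_{t=1}^m\pr\{a_t\ne h(x_t)\}.
\]

Let $p_t=\E[f_t\mid R_t]$. Contestant is \emph{rational} if $\fhat_t=p_t$. Such a Contestant knows Jury's policy, but not his private information or his coins. For an arbitrary Contestant, such as one who runs ERM, we define the \emph{bias}
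\[
\beta=\frac1m\sum_{t=1}^m\E\bigl|\fhat_t(z_t)-p_t(z_t)\bigr|.
\]
It involves her estimates only at the reports that users actually make.

A policy is \emph{transparent} if Jury posts one classifier $p$ at the start, posts nothing else, and draws every $f_t$ with mean $p$ from fresh coins. A rational Contestant then has $\fhat_t=p$, and the error is $\E\,\err_h(p)$.

{\bf Why Record Actual Outcomes?}
In \citet{GNETR21}, Contestant sees decisions on \emph{unmodified} points drawn from $D$. A Jury who plans ahead can make such samples useless. Let $\X=\{1,2,1',2'\}$, let $D$ be uniform on $\{1,2\}$, and let $h(1)=-h(2)$ be a fair sign. Moving from $i$ to $i'$ costs $\eta\in(0,1)$, and every other move costs $2\eta$. Jury sets $f(i)=-1$ and $f(i')=h(i)$. The samples show only rejections, so a rational user $i$ moves to $i'$, and the error is zero for any sample size. Every published classifier has error at least $(1-\eta)/2$, by Eq.~\eqref{eq:cheap} below. A general case for transparency therefore needs the decisions on submitted features. These are also the decisions that applicants are able to share.

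\section{Jury on the Record}

\subsection{Value of Secrecy and Related Definitions}

\begin{definition}[Value of Secrecy]
The value of secrecy is $\VOS_m=\E\,\opt(h)-\inf\err$. The infimum is over all policies of a Jury who knows $h$ and faces a rational Contestant.
\end{definition}

Transparent policies are included in the infimum, so $\VOS_m\ge0$. To bound it from above, we associate a classifier with each policy.

\begin{definition}[Shadow]
The shadow of a policy is the random classifier $\fsh=\fhat_T$, where $T$ is independent and uniform on $\{1,\dots,m\}$. The gain of the policy is $\gain=\E\,\err_h(\fsh)-\err$.
\end{definition}

The gain is the accuracy that Jury would lose by adopting and publishing the users' estimate. Since $\err_h(\fsh)\ge\opt(h)$, we have $\VOS_m\le\sup\gain$.

{\bf The Learning Curve.}
Let $S_k$ consist of $k$ independent points from $D$, labeled by $h$, with each label flipped independently with probability $1/4$. Let $\epsilon_k$ be the least probability of error in predicting $h(x)$ from $S_k$ and a fresh $x\sim D$, when $h\sim\pi$. Define
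\begin{equation}\label{eq:L}
L_m=\frac1{\sqrt m}\sum_{j=1}^m\frac{\epsilon_{j-1}}{\sqrt j}.
\end{equation}
The samples $S_k$ are not part of the game. The quantity $L_m$ depends only on $\pi$, $D$ and $m$.

\subsection{Main Results}\label{sub:main}

\begin{theorem}\label{thm:main}
For all $c$, $D$, $\pi$ and $m$, the supremum of the gain over all policies of a Jury who knows $h$ and faces a rational Contestant satisfies
\[
\frac{L_m}{1100}\le\sup\gain\le30L_m .
\]
In particular, $\VOS_m\le30L_m$. If $\pi$ is balanced, then also $\VOS_m\ge L_m/1100-\frac14\max_{x,z}c(x,z)$.
\end{theorem}

We have not optimized the constants. The theorem follows from the next two results, which are proved in App.~\ref{app:main}. The first applies to every Contestant.

\begin{theorem}\label{thm:upper}
For any private information, any policy and any Contestant,
\[
|\gain|\le\min\Bigl\{30L_m,\ \sqrt{I(h;R)/(2m)}\Bigr\}+\frac\beta2 .
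\]
\end{theorem}

This bound is two-sided. When $L_m$ is small, a policy can perform much better or much worse than its shadow only if users keep misjudging their own chances of acceptance.

The difficulty in matching the bound is that $h$ has structure at many scales. Its coarse features matter to many users but are learned quickly, while its fine features matter to few users but stay hidden for long. Each scale contributes to Eq.~\eqref{eq:L}. To collect all these contributions, Jury has to spend every scale at its own pace, and his use of the fine features must not give away the coarse ones.

{\bf The Decoy Policy.}
Jury knows $h$ and posts no messages. Let $\pi_t$ be the law of $h$ given the record at the start of round $t$. Using fresh coins, he does the following.
\begin{enumerate}
\item He selects $j\in\{1,\dots,m\}$ with probability $1/(2\sqrt{mj})$. These probabilities sum to at most $1$. With the remaining probability he sets $g=h$ and skips step 2.
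\item He generates a private noisy sample $S_{j-1}$ from $h$. He then draws a \emph{decoy} $g$ from the posterior obtained by updating $\pi_t$ with $S_{j-1}$.
\item He sets $f_t(z)=h(z)$ if $g(z)\ne h(z)$. Otherwise $f_t(z)$ is a fair sign.
\end{enumerate}

\begin{theorem}\label{thm:decoy}
Under the decoy policy, for every cost function, a rational Contestant has $\fhat_t\equiv0$, no user modifies her features, and $\err\le\frac12-L_m/1100$.
\end{theorem}

Given the record, $g$ and $h$ have the same law, so all reports look equally promising. The gain in round $t$ is of the order of $L_m$, evaluated at $\pi_t$. The main step of the proof shows that an equivalent potential loses only an $O(1/m)$ fraction of its value per round.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The upper bound is Thm.~\ref{thm:upper} with $\beta=0$. The shadow of the decoy policy is the zero classifier, whose error is $1/2$, so Thm.~\ref{thm:decoy} gives the lower bound on the gain. Now let $\pi$ be balanced and suppose $\kappa=\max c<\infty$. For any $p$, the values of $p\circ\Delta_p$ lie in $[\max p-\kappa,\max p]$. Subtracting the midpoint of this interval does not change the inner product with $h$. Hence
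\begin{equation}\label{eq:cheap}
\opt(h)\ge\tfrac12-\tfrac\kappa4 .
\end{equation}
Together with Thm.~\ref{thm:decoy}, this proves the last claim.
\end{proof}

\subsection{Value of Secrecy for VC Classes}\label{sub:vc}

Thm.~\ref{thm:main} converts learning rates into rates for secrecy. If $\epsilon_{j-1}=\Theta(j^{-\alpha})$ for $j\le m$, then $L_m$ has order $m^{-\alpha}$ for $\alpha<1/2$, order $m^{-1/2}\log m$ for $\alpha=1/2$, and order $m^{-1/2}$ for $\alpha>1/2$. A secret can thus be worth far more than the uncertainty $\epsilon_m$ that would remain after $m$ examples. The distribution-free statement is as follows.

\begin{corollary}\label{cor:vc}
Let $\calH$ be a class on an arbitrary domain, with VC dimension $2\le d\le\infty$. The supremum of $\VOS_m$ over finite subsets $\X$ of the domain, distributions, costs and priors on $\calH|_\X$ is
\[
\Theta\bigl(\min\{1,\sqrt{d/m}\}\bigr),
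\]
with universal constants. In particular, it tends to zero if and only if $d<\infty$.
\end{corollary}

\subsection{The Optimal Policy for a Given Level of Opacity}\label{sub:budget}

A firm may have reasons for secrecy other than accuracy, such as protecting its data. Each policy defines a channel from $\theta$ to the record. By a \emph{secrecy requirement} we mean any set of channels that is closed under randomized post-processing. Bounds on mutual information and differential privacy are examples.

\begin{corollary}\label{cor:budget}
Let Contestant be rational.
\begin{enumerate}
\item[(a)] For every policy that meets a secrecy requirement, some transparent policy uses the same private information, meets the same requirement, and has error larger by at most $30L_m$.
\item[(b)] If $\theta$ consists of $n$ independent labeled examples, the loss in (a) is also at most $\sqrt{n\ln2/(2m)}$, whatever the prior.
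\item[(c)] Let $\theta=h$. Let $\delta(r)$ be the infimum of $\E\,\err_h(p)$ over random classifiers $p$ with $I(h;p)\le r$. Then the optimal error among policies with $I(h;R)\le r$ lies between $\delta(r)-\sqrt{r/(2m)}$ and $\delta(r)$.
\end{enumerate}
\end{corollary}

Up to the stated terms, this settles the policy question of \citet{GNETR21} in our model. The firm should decide what it is willing to reveal, build the best classifier that depends only on that, and publish it. Part (b) shows that this advice needs no assumption on $h$ once the record is much larger than the training set.

For two standard families of costs, the published classifier does not need to be randomized. These are manipulation graphs \citep{ZC21} and separable costs given by a score \citep{HMPW16}. See \citet{ZCC21} for related results on deterministic mechanisms.

\begin{proposition}\label{prop:det}
Suppose that either (a) $c$ takes values in $\{0,\infty\}$, or (b) $c(x,z)=\max\{0,\phi(z)-\phi(x)\}$, where for each $x$ in the support of $D$ some $z\in\X$ has $\phi(z)=\phi(x)+2$. Then for every classifier $p$ there is a distribution over deterministic classifiers $f$ such that $\E_f\,\err_h(f)=\err_h(p)$ for all $h$.
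\end{proposition}

Here $f$ is drawn once and is itself published. So for these costs, Thm.~\ref{thm:main} and Cor.~\ref{cor:budget} compare opacity with the classical game in which users know a deterministic classifier exactly.

\section{Other Contestants}\label{sec:other}

{\bf Contestant without a Prior.}
Users may not know the firm's policy, and may prefer a learning algorithm of their own. The next result gives one strategy that limits the value of secrecy against all policies, and that predicts the recorded decisions almost as well as that algorithm.

\begin{theorem}\label{thm:free}
Fix $c$, $D$, $m$ and a class $\calH\subseteq\{\pm1\}^\X$ of VC dimension at most $d$, where $d\ge1$. Fix any rule that maps the outcomes before round $t$ to a classifier $A_t$. There is a randomized Contestant such that, for every fixed $h\in\calH$ and every policy,
\[
\err\ge\opt(h)-C\sqrt{\frac dm}
\qquad\text{and}\qquad
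\frac1m\sum_{t=1}^m\E\Bigl[(a_t-\fhat_t(z_t))^2-(a_t-A_t(z_t))^2\Bigr]\le C\sqrt{\frac dm},
\]
where $C$ is a universal constant.
\end{theorem}

{\bf Users with Private Information.}
An applicant may know whether she will repay, and the bank may know the population better than the public does. Different users then hold different beliefs about the classifier, and Jury could try to screen them by those beliefs.

To model this, let $\theta$ have a public prior on a finite set $\Theta$ with $|\Theta|\ge2$. User $t$ has a \emph{type} $\tau_t$ from a finite set, which determines her features $x_t$, and a label $y_t\in\{\pm1\}$. Given $\theta$, $f_t$ and the past, the pair $(\tau_t,y_t)$ has law $D_\theta$. The record holds messages and outcomes, and the user best responds to her own belief $\E[f_t\mid R_t,\tau_t]$. Errors are measured against $y_t$, and $\opt(\theta)$ is the optimal error of a published classifier under $D_\theta$. Writing $D_\theta(\tau)$ for the marginal law of the type, let
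\[
B=\sum_\tau\max_\theta D_\theta(\tau),\qquad \rho=\sqrt{32B\ln|\Theta|/m}.
\]
For example, suppose $\tau=(x,y)$, so that users know their labels. Then $B\le2$ if the feature distribution is known, and $B\le2\kappa$ if it has density at most $\kappa$ with respect to a known distribution.

\begin{theorem}\label{thm:private}
For every cost and policy there are classifiers $q_t$, determined by $R_t$, such that
\begin{align*}
&\frac1m\sum_{t=1}^m\bigl|\E[(a_t-q_t(z_t))\,y_t]\bigr|\le2\rho,\\
&\frac1m\sum_{t=1}^m\E\Bigl[\max_z\{q_t(z)-c(x_t,z)\}-\bigl(q_t(z_t)-c(x_t,z_t)\bigr)\Bigr]\le3\rho .
\end{align*}
If $c$ takes values in $\{0,\infty\}$, then $\err\ge\E\,\opt(\theta)-5\rho/2$.
\end{theorem}

Thus the users' reports are approximate best responses to public classifiers, and on these reports the public classifiers are almost as accurate as the secret ones.

\section{Discussion}

The usual argument for treating classifiers as public is that secrets leak. Our results show that this argument is valid exactly for learnable classes, and that the learning curve determines how long a well-managed secret stays useful. In the long run, an opaque policy offers no more than a published randomized classifier, in either accuracy or confidentiality.

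Our lower bound on the gain holds for all costs, whereas the lower bound on $\VOS_m$ concerns cheap gaming. Some restriction is necessary, since $\VOS_m=0$ when users cannot move. Determining $\VOS_m$ for each cost function remains open. The decoy policy changes the classifier in every round, and we do not know the corresponding law for a firm that must keep one fixed classifier. We also make no claim of computational efficiency. It would be interesting to know what secrecy is worth when the ground truth is statistically easy but computationally hard to learn.

\appendix
\section{Missing Proofs}

We first express $L_m$ in terms of information. Take the samples $S_0\subset S_1\subset\cdots$ to be nested, and put
\[
\mu_k=\E[h\mid S_k],\qquad v_k=\E\|h-\mu_k\|^2,\qquad I_k=I(h;S_k).
\]
For a fresh $x\sim D$ we have $\epsilon_k=\frac12\E[1-|\mu_k(x)|]$. Since $h$ is $\pm1$-valued,
\begin{equation}\label{eq:v}
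v_k=\E[1-\mu_k(x)^2]=\E\langle h-\mu_k,h\rangle=\E|h(x)-\mu_k(x)|.
\end{equation}
Hence $2\epsilon_k\le v_k\le4\epsilon_k$. Orthogonality of martingale increments gives
\begin{equation}\label{eq:orth}
\E\|\mu_l-\mu_k\|^2=v_k-v_l\qquad(l\ge k),
\end{equation}
so $v_k$ is nonincreasing. Let $\K=\{1,2,4,\dots,K\}$, where $K$ is the power of two with $m/2<K\le m$. Define
\[
W(\pi)=\sum_{j=1}^m\frac{v_{j-1}}{\sqrt j},\qquad \Lambda(\pi)=\sum_{k\in\K}\frac{I_k}{\sqrt k}.
\]
Then $2\sqrt m\,L_m\le W(\pi)\le4\sqrt m\,L_m$.

\begin{lemma}\label{lem:info}
For every prior, $v_{j-1}/8\le I_j-I_{j-1}\le v_{j-1}/3$ for all $j\geq1$, and $W/23\le\Lambda\le1.2\,W$.
\end{lemma}
\begin{proof}
The KL divergence of a random sign with mean $\alpha$ from one with mean $\alpha'$ is at least $(\alpha-\alpha')^2/2$, by Pinsker's inequality. It is at most the $\chi^2$ divergence, which equals $(\alpha-\alpha')^2/(1-\alpha'^2)$. By the chain rule, $I_j-I_{j-1}$ is the expected KL divergence for $\alpha=h(x)/2$ and $\alpha'=\mu_{j-1}(x)/2$. This proves the first claim.

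Next, $\Lambda=\sum_{j\le K}(I_j-I_{j-1})\sum_{k\in\K,\,k\ge j}k^{-1/2}$. The inner sum lies between $(2j)^{-1/2}$ and $3.5j^{-1/2}$. This gives $\Lambda\le1.2W$. The terms of $W$ are nonincreasing, so the first $K$ of them sum to at least $W/2$. Thus $\Lambda\ge W/(16\sqrt2)\ge W/23$.
\end{proof}

\subsection{Proofs of Theorems in Section \ref{sub:main}}\label{app:main}

Let $\xi_t=a_t-p_t(z_t)$. The report $z_t$ is a function of $(R_t,x_t)$, and $x_t$ is independent of $(R_t,f_t)$. Therefore $\E[\xi_t\mid R_t,z_t]=0$. Given $(R_t,z_t)$, the variable $\xi_t$ lies in an interval of length $2$, so Hoeffding's lemma gives
\begin{equation}\label{eq:hoef}
\E[e^{\lambda\xi_t}\mid R_t,z_t]\le e^{\lambda^2/2}\qquad\text{for all real }\lambda.
\end{equation}

\begin{lemma}\label{lem:chain}
For every policy and Contestant, $\bigl|\sum_t\E[\xi_th(x_t)]\bigr|\le\min\{60mL_m,\sqrt{2mI(h;R)}\}$.
\end{lemma}
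\begin{proof}
For $g:\X\to\mathbb R$, let $\bar g_t(z)$ be the $D$-average of $g$ over $\{x:\Delta_{\fhat_t}(x)=z\}$. This set has positive mass for $z=z_t$, almost surely. Put
\[
M(g)=\sum_{t=1}^m\xi_t\,\bar g_t(z_t).
\]
This is a function of $(g,R)$ that is linear in $g$. Draw $S_K$ independently of the game given $h$. Then $x_t$ is independent of $(h,S_K,R_t,f_t)$. Conditioning on these variables and on $z_t$ shows that, for any $g$ determined by $(h,S_K)$,
\begin{equation}\label{eq:M}
\E M(g)=\sum_t\E[\xi_t\,g(x_t)].
\end{equation}

Now fix a nonrandom $g$ with $|g|\le1$. Apply Eq.~\eqref{eq:hoef}, the inequality $e^{u/2}\le1+u$ on $[0,1]$, and Jensen's inequality:
\[
\E[e^{\xi_t\bar g_t(z_t)}\mid R_t]\le1+\E[\bar g_t(z_t)^2\mid R_t]\le e^{\|g\|^2}.
\]
The first $t-1$ terms of $M(g)$ are determined by $R_t$. Iterating this bound, and separately Eq.~\eqref{eq:hoef}, we obtain
\begin{equation}\label{eq:mgf}
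\E e^{M(g)}\le e^{m\|g\|^2},\qquad \E e^{\lambda M(g)}\le e^{m\lambda^2/2}.
\end{equation}
We use the Donsker--Varadhan inequality $\E F(U,R)\le I(U;R)+\ln\E e^{F(U',R)}$, where $U'$ is a copy of $U$ independent of $R$. With $U=h$, the second bound in Eq.~\eqref{eq:mgf} gives $|\E M(h)|\le I(h;R)/\lambda+m\lambda/2$ for all $\lambda>0$. Hence $|\E M(h)|\le\sqrt{2mI(h;R)}$.

For the other bound, write $k'=\lfloor k/2\rfloor$ and decompose
\[
h=\mu_0+\sum_{k\in\K}(\mu_k-\mu_{k'})+(h-\mu_K).
\]
As $\mu_0$ is nonrandom, $\E M(\mu_0)=0$. For $k\in\K$ let $\lambda=\frac12\sqrt{k/m}$ and $g=\pm\lambda(\mu_k-\mu_{k'})$. Then $|g|\le1$, and $g$ is determined by $S_k$. Data processing gives $I(S_k;R)\le I_k$. Apply the Donsker--Varadhan inequality with $U=S_k$ and $F=M(g)-m\|g\|^2$. By Eqs.~\eqref{eq:orth} and \eqref{eq:mgf},
\[
|\E M(\mu_k-\mu_{k'})|\le\frac{I_k}\lambda+m\lambda v_{k'}=\sqrt{\frac mk}\Bigl(2I_k+\frac{kv_{k'}}2\Bigr)\le10\sqrt{\frac mk}\,I_k.
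\]
The last step uses $I_k\ge(k'+1)v_{k'}/8\ge kv_{k'}/16$, from Lem.~\ref{lem:info}. These terms sum to at most $10\sqrt m\,\Lambda\le12\sqrt m\,W$.

Finally, Eqs.~\eqref{eq:v} and \eqref{eq:M} give $|\E M(h-\mu_K)|\le2mv_K$. This is at most $3\sqrt m\,W$, because $W\ge v_K\sqrt K\ge v_K\sqrt{m/2}$. Altogether $|\E M(h)|\le15\sqrt m\,W\le60mL_m$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Since $x_t$ is independent of $(h,R_t)$, we have $\E\,\err_h(\fhat_t)=\frac12\E[1-\fhat_t(z_t)h(x_t)]$. Thus
\begin{equation}\label{eq:gain}
\gain=\frac1{2m}\sum_t\E\bigl[(a_t-\fhat_t(z_t))\,h(x_t)\bigr].
\end{equation}
Substitute $a_t-\fhat_t(z_t)=\xi_t+(p_t-\fhat_t)(z_t)$ and apply Lem.~\ref{lem:chain}.
\end{proof}

For the decoy policy we need an inequality that controls the interaction between scales.

\begin{lemma}\label{lem:hardy}
If $u_1\ge u_2\ge\dots\ge0$, then
\[
\sum_{k\in\K}\frac1{\sqrt k}\Biggl(\sum_{j=1}^m\sqrt{\frac{u_j-u_{j+k}}j}\Biggr)^2\le160\sum_{j=1}^m\frac{u_j}{\sqrt j}.
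\]
\end{lemma}
\begin{proof}
Split the inner sum into the part $Y_k$ with $j\le k$ and the part $Z_k$ with $k<j\le m$. By Cauchy--Schwarz,
\begin{align*}
Y_k^2&\le\sum_{j\le k}j^{-3/4}\cdot\sum_{j\le k}u_jj^{-1/4}\le4k^{1/4}\sum_{j\le k}u_jj^{-1/4},\\
Z_k^2&\le\sum_{j>k}j^{-5/4}\cdot\sum_{k<j\le m}j^{1/4}(u_j-u_{j+k})\le4k^{-1/4}\sum_{k<j\le m}j^{1/4}(u_j-u_{j+k}).
\end{align*}
Collect the coefficient of $u_j$ in the last sum. For $j>m$ it is nonpositive. For $k<j\le\min\{2k,m\}$ it is $j^{1/4}\le2kj^{-3/4}$. For $2k<j\le m$ it is $j^{1/4}-(j-k)^{1/4}\le kj^{-3/4}$. Hence $Z_k^2\le8k^{3/4}\sum_{k<j\le m}u_jj^{-3/4}$.

Using $(Y_k+Z_k)^2\le2Y_k^2+2Z_k^2$ and exchanging sums, the left side of the lemma is at most
\[
8\sum_{j\le m}u_jj^{-1/4}\sum_{k\in\K,\,k\ge j}k^{-1/4}+16\sum_{j\le m}u_jj^{-3/4}\sum_{k\in\K,\,k<j}k^{1/4}.
\]
Since $(1-2^{-1/4})^{-1}<6.3$, the two geometric sums are at most $6.3j^{-1/4}$ and $6.3j^{1/4}$. The claim follows from $24\cdot6.3<160$.
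\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:decoy}]
In the first three steps we fix $t$ and condition on the record at the start of the round. Thus $h\sim\pi_t$, and $\mu_k$, $v_k$ and $I_k$ refer to the prior $\pi_t$.

\textbf{Step 1 (users do not move).} By construction, $\E[f_t\mid h,g]=(h-g)/2$. A posterior sample has the prior as its marginal law, so $g\sim\pi_t$. Hence $p_t\equiv0$ and $z_t=x_t$. The outcome of the round is $O=(x_t,a_t)$, the decision $a_t$ is a fair sign given $x_t$, and $\pi_{t+1}$ is the law of $h$ given $O$.

\textbf{Step 2 (accuracy).} Let $\psi_j=\E[h-\mu_{j-1}\mid h]$. Given $h$ and $S_{j-1}$, the decoy has mean $\mu_{j-1}$. Therefore
\[
b:=\E[f_t\mid h]=\frac1{4\sqrt m}\sum_{j=1}^m\frac{\psi_j}{\sqrt j}.
\]
By Eq.~\eqref{eq:v}, $\E\langle\psi_j,h\rangle=v_{j-1}$. So
\begin{equation}\label{eq:round}
\pr\{a_t\ne h(x_t)\}=\frac12-\frac12\E\langle b,h\rangle=\frac12-\frac{W(\pi_t)}{8\sqrt m}.
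\end{equation}

\textbf{Step 3 (leakage).} Let $S'$ be a noisy sample of size $k\in\K$ that is independent of everything else given $h$. Conditionally on $O$, it is a noisy sample for the prior $\pi_{t+1}$. Expanding $I(S';h,O)$ in two ways, the expected decrease in $I_k$ during the round is
\[
I(h;S')-I(h;S'\mid O)=I(S';O)=I(S';a_t\mid x_t).
\]
Given $(S',x_t)$, the mean of $a_t$ is $\E[b\mid S'](x_t)$. Given $x_t$ alone it is zero. Bounding KL divergence by $\chi^2$ divergence yields
\[
I(S';O)\le\E\bigl\|\E[b\mid S']\bigr\|^2.
\]
Since $S_{j-1}$ and $S'$ are independent given $h$, the tower property gives
\[
\E[\psi_j\mid S']=\E[h-\mu_{j-1}\mid S']=\E\bigl[\,\E[h\mid S_{j-1},S']-\mu_{j-1}\bigm|S'\bigr].
\]
The pair $(S_{j-1},S')$ is a noisy sample of size $j-1+k$. By Jensen's inequality and Eq.~\eqref{eq:orth}, it follows that $\E\|\E[\psi_j\mid S']\|^2\le v_{j-1}-v_{j-1+k}$. Minkowski's inequality now gives
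\[
I(S';O)\le\frac1{16m}\Biggl(\sum_{j=1}^m\sqrt{\frac{v_{j-1}-v_{j-1+k}}j}\Biggr)^2.
\]
Multiply by $k^{-1/2}$, sum over $k\in\K$, and apply Lem.~\ref{lem:hardy} with $u_j=v_{j-1}$:
\begin{equation}\label{eq:drop}
\Lambda(\pi_t)-\E\,\Lambda(\pi_{t+1})\le\frac{10}m\,W(\pi_t).
\end{equation}

\textbf{Step 4 (summing over rounds).} We now remove the conditioning. Let $\overline W=\frac1m\sum_t\E W(\pi_t)$. By Eq.~\eqref{eq:drop} and Lem.~\ref{lem:info}, for each $t\le m$,
\[
\frac{W(\pi)}{23}\le\Lambda(\pi)\le\E\Lambda(\pi_t)+10\overline W\le1.2\,\E W(\pi_t)+10\overline W.
\]
Averaging over $t$ gives $\overline W\ge W(\pi)/258\ge\sqrt m\,L_m/129$. By Eq.~\eqref{eq:round},
\[
\frac12-\err=\frac{\overline W}{8\sqrt m}\ge\frac{L_m}{1032}.\qedhere
\]
\end{proof}

\subsection{Proofs of Corollaries and the Proposition in Sections \ref{sub:vc} and \ref{sub:budget}}

\begin{proof}[Proof of Cor.~\ref{cor:vc}]
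For the upper bound, $\VOS_m\le1$ always. By Thm.~\ref{thm:main}, it suffices to show that every prior on a class of VC dimension at most $d$, with $1\le d<\infty$, satisfies
\begin{equation}\label{eq:vc}
L_m=O(\sqrt{d/m}).
\end{equation}
We use the theorem of \citet{H95}: for $0<\gamma\le1$ there is a set of $N\le e(d+1)(2e/\gamma)^d$ hypotheses such that every $h$ in the class disagrees with one of them, say $g_h$, on $D$-mass at most $\gamma$. The KL divergence between the laws of $S_k$ under $h$ and under $g_h$ is at most $k\gamma(\ln3)/2\le k\gamma$. Hence
\[
I_k=I(g_h;S_k)+I(h;S_k\mid g_h)\le\ln N+k\gamma.
\]
For $k>d$, the choice $\gamma=d/k$ gives $I_k\le d(5+\ln(k/d))$. For $k\le d$, Lem.~\ref{lem:info} gives $I_k\le k/3$. Summing over powers of two, $\Lambda=O(\sqrt d)$. Eq.~\eqref{eq:vc} follows from $L_m\le23\Lambda/(2\sqrt m)$.

For the lower bound, let $\ell=\lfloor d/2\rfloor$, or $\ell=2m$ if $d=\infty$. Let $\X$ be a shattered set of $2\ell$ points, arranged in pairs. Let $D$ be uniform and $c\equiv0$. The prior labels each pair $(+1,-1)$ or $(-1,+1)$, uniformly and independently, so it is balanced. If $k\le\ell/2$, then $S_k$ misses the pair of a fresh point with probability at least $1/2$, so $\epsilon_k\ge1/4$. Therefore $L_m\ge\frac14\min\{1,\sqrt{\ell/(2m)}\}$, and Thm.~\ref{thm:main} applies.
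\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:budget}]
(a) Before any user arrives, Jury privately runs the given policy against a simulated rational Contestant and simulated users. This produces a record $R$ whose joint law with $(\theta,h)$ is the same as in the real game. He draws the shadow $\fsh$ from $R$ and publishes it. The new error is $\err+\gain$, and $\gain\le30L_m$ by Thm.~\ref{thm:upper}. The new record is generated from $\fsh$ and independent randomness, so it is a post-processing of $R$.

(b) The $n$ feature vectors are independent of $h$, and the labels take at most $2^n$ values. So $I(h;R)\le I(h;\theta)\le n\ln2$, and Thm.~\ref{thm:upper} applies.

(c) Publishing $p$ gives $I(h;R)=I(h;p)$, so the optimal error is at most $\delta(r)$. Conversely, $I(h;R)\le r$ implies $I(h;\fsh)\le r$. Hence $\err\ge\delta(r)-\gain\ge\delta(r)-\sqrt{r/(2m)}$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:det}]
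Let $q=p\circ\Delta_p$. For each $u\in[-1,1]$ we find a deterministic $f_u$ that, once published, accepts a user $x$ in the support of $D$ if and only if $q(x)\ge u$. For uniform $u$ we then have $\E f_u(\Delta_{f_u}(x))=q(x)$, which proves the claim.

\textbf{Case a:} Here $q(x)=\max\{p(z):c(x,z)=0\}$. Let $f_u(z)=1$ if and only if $p(z)\ge u$.

\textbf{Case b:} We claim that $\phi(x)\le\phi(x')$ implies $q(x)\le q(x')$. Let $z=\Delta_p(x)$ and $z'=\Delta_p(x')$, and suppose that $p(z)>p(z')$. The tie-breaking rule gives $c(x',z)-c(x',z')>p(z)-p(z')>0$, so $\phi(z)>\phi(z')$. Then $c(\cdot,z)-c(\cdot,z')$ is a nonincreasing function of the score. Thus $x$ also strictly prefers $z'$ to $z$, a contradiction.

Let $s_u$ be the least score of a user in the support with $q(x)\ge u$, or $\infty$ if there is none. Let $f_u(z)=1$ if and only if $\phi(z)\ge s_u+2$. When $s_u$ is finite, a point of score exactly $s_u+2$ exists. So $x$ is accepted if and only if $\phi(x)\ge s_u$. By the claim, this is equivalent to $q(x)\ge u$.
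\end{proof}

\subsection{Proofs of Theorems in Section \ref{sec:other}}

\begin{proof}[Proof of Thm.~\ref{thm:free}]
We use a minimax argument of the kind Hart gave for calibration \citep[see][]{FV98}. Consider the following finite zero-sum game. A pure strategy of Contestant ignores messages and maps past outcomes to classifiers whose values are multiples of $1/m$. A pure strategy of her opponent consists of a test $i\in\{0,1\}$, a function $h\in\calH$, and a deterministic rule for choosing $f_t$ from past estimates and outcomes. If $i=0$, Contestant's loss is $\opt(h)-\err$. If $i=1$, it is the average difference of squared errors in the theorem. By the minimax theorem, it suffices to achieve expected loss $O(\sqrt{d/m})$ against each mixed strategy of the opponent.

Fix such a mixed strategy, and regard its realization as $\theta$. Let Contestant compute $p_t=\E[f_t\mid R_t]$ round by round, and play it rounded to the grid. By Eq.~\eqref{eq:gain} and $\opt(h)\le\err_h(\fhat_t)$, her expected loss is at most
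\[
\frac1{2m}\E\Bigl[\mathbf 1\{i=0\}\sum_t\xi_th(x_t)\Bigr]+\frac2m\E\bigl[\mathbf 1\{i=1\}\,Z\bigr]+\frac4m,
\]
where $Z=\sum_t(\xi_tw_t-w_t^2/2)$ and $w_t=A_t(z_t)-p_t(z_t)$. The term $4/m$ accounts for rounding. Eq.~\eqref{eq:hoef} gives $\E e^Z\le1$, so the middle term is at most $2/m$.

For the first term, let $h'=h$ if $i=0$. If $i=1$, let $h'$ be a constant function with an independent fair sign. The first term equals $\frac1{2m}\sum_t\E[\xi_th'(x_t)]$. Adding one function to a class raises its VC dimension by at most one, so $h'$ lies in a class of VC dimension at most $d+2$. Lem.~\ref{lem:chain}, with $h'$ as the ground truth, and Eq.~\eqref{eq:vc} bound this term by $O(\sqrt{d/m})$.

The resulting mixed strategy of Contestant satisfies both inequalities against every deterministic policy. By averaging, it satisfies them against every policy.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:private}]
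Fix $t$, condition on $R_t$, and drop the index $t$, except in the report $z_t$. Let
\[
p^\theta=\E[f\mid\theta],\qquad p=\E p^\theta,\qquad \nu(z)=\operatorname{Var}\bigl(p^\theta(z)\bigr),\qquad J=I(\theta;z_t,a).
\]
Given $\theta$, the classifier $f$ is independent of $(\tau,y)$. So the user's belief is $p^\tau=\E[p^\theta\mid\tau]$, and $\E[a\mid\theta,\tau,y]=p^\theta(z_t)$.

\textbf{Step 1 (uncertain reports are informative).} We show that $\E\nu(z_t)\le16J$. The Hellinger distance, given by $d_H(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$, is at least the total variation distance, and its square is at most the KL divergence. Let $P$ be the law of $(\theta,z_t,a)$. Let $Q$ be the product of the laws of $\theta$ and of $(z_t,a)$. Let $P'$ draw $\theta$ and $z_t$ independently from their marginals, and then draw $a$ with mean $p^\theta(z_t)$.

We have $d_H(P,Q)^2\le J$. Since $P$ and $P'$ use the same kernel for $a$, also $d_H(P,P')^2\le I(\theta;z_t)\le J$. By the triangle inequality,
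\[
4J\ge d_H(P',Q)^2\ge\frac14\sum_{\theta,z}\pr(\theta)\,\pr\{z_t=z\}\bigl(p^\theta(z)-\E[a\mid z_t=z]\bigr)^2\ge\frac14\E\nu(z_t).
\]

\textbf{Step 2 (private beliefs).} Let $\chi(\tau)=\sum_\theta\pr(\theta\mid\tau)^2/\pr(\theta)$, summing over states of positive probability. Bayes' rule gives $\E\chi(\tau)=\sum_\tau\sum_\theta\pr(\theta\mid\tau)D_\theta(\tau)\le B$. Set $\eta=\rho/B$. By Cauchy--Schwarz, for every $z$,
\[
\E\bigl[|p^\theta(z)-p(z)|\bigm|\tau\bigr]\le\sqrt{\nu(z)\chi(\tau)}\le\nu(z)/\eta+\eta\chi(\tau).
\]

\textbf{Step 3 (the public classifier).} Define $q(z)=\max\{-1,\,p(z)-\nu(z)/\eta\}$. The report $z_t$ is a function of $\tau$, and $|p-q|\le\nu/\eta$. So Steps 1 and 2 give
\[
\zeta:=\E|p^\theta(z_t)-q(z_t)|\le32J/\eta+\eta B.
\]
It follows that $|\E[(a-q(z_t))y]|\le\zeta$. Step 2 also gives $q(z)\le p^\tau(z)+\eta\chi(\tau)$ for all $z$. Since $z_t$ is a best response to $p^\tau$,
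\[
\max_z\{q(z)-c(x,z)\}-\bigl(q(z_t)-c(x,z_t)\bigr)\le p^\tau(z_t)-q(z_t)+\eta\chi(\tau).
\]
The right side has expectation at most $\zeta+\eta B$.

Now remove the conditioning. By the chain rule, $\sum_t\E J_t\le\ln|\Theta|$. Hence
\[
\frac1m\sum_t\E\zeta_t\le\frac{32\ln|\Theta|}{m\eta}+\eta B=2\rho,
\]
which proves both displayed inequalities of the theorem. If $c$ takes values in $\{0,\infty\}$, the quantity inside the second expectation equals $|q_t(\Delta_{q_t}(x_t))-q_t(z_t)|$. The average error of the classifiers $q_t$, if published, is therefore at most $\err+(2\rho+3\rho)/2$. It is also at least $\E\,\opt(\theta)$.
\end{proof}

\end{document}
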